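\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\DP}{\mathrm{dp}}

\title{Checkpoint Placement by Averaging for Sparse Prefix Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server for a recurrent or hybrid language model can keep a few hidden
states along a cached prefix and replay the tokens between them. Shirokikh
and Nikolenko showed that, given the distribution of overlap depths, the best
$M$ of $N$ positions are found by a dynamic program that takes $O(N)$ time per
layer and $O(NM)$ time overall. Existing proofs of this bound use either a
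lower envelope of lines under interleaved insertions and queries, or recursive
search in a totally monotone matrix.

We give a self-contained proof that needs neither. Moving the last checkpoint
from $s$ to $s+1$ changes the cost of the first $j$ depths by $a_s-P_j$, where
$P_j$ is their total probability and $a_s\ge P_s$ does not depend on $j$. A
whole layer can therefore be read off one fixed sequence: average adjacent
blocks of $(a_s)$ until it is sorted, and count the entries below $P_j$. The
averaging is the classical pooling of adjacent violators, and its correctness
here follows directly from the definition of a minimizer.
\end{abstract}

\section{Introduction}

Prefix caching lets a language model server reuse work when a new request
begins in the same way as an earlier one. A recurrent layer can restart at any
position where its state was saved. These states are large, so only a few are
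kept, and a request pays for the tokens between the last usable state and the
point where it leaves the cached prefix.

Shirokikh and Nikolenko~\citep{sn} asked which $M$ of the $N$ positions
minimize the expected payment. Their main result~\citep[Theorem~2]{sn} is an
exact dynamic program whose layers take linear time. The recurrence is
immediate, and the substance of the theorem is the running time. For that they
invoke the monotone convex hull trick.

The need for a dynamic data structure comes from a constraint in the
recurrence: depth $j$ may use only positions $s\le j$, so the set of candidates
changes between queries. After taking first differences in $s$, one sees that
this constraint enforces itself. What remains is a static question about the
partial sums of a single sequence.

\paragraph{Our contributions.}
\begin{enumerate}
\item We prove the full theorem, including the linear bound for every layer
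and the recovery of an optimal set (Theorem~\ref{thm:dp}). The proof uses one
subtraction, one inequality and a short lemma about averages
(Lemma~\ref{lem:pool}). It relies on no outside result, and ties and zero
probabilities need no separate treatment.
\item We show that the lemma is no stronger than necessary: the problem it
solves is already contained in the first layer of the dynamic program
(Proposition~\ref{prop:converse}).
\end{enumerate}

Section~\ref{sec:related} describes the earlier proofs and the origin of our
tools, and Section~\ref{sec:formulation} fixes notation.
Section~\ref{sec:theory} states the results and the algorithm.
Section~\ref{sec:conclusion} discusses their scope, and
Appendix~\ref{app:proofs} gives the proofs.

\section{Related Work}
\label{sec:related}

\paragraph{Facility location and matrix searching.}
Checkpoint placement is the one-sided weighted $k$-median problem on a line,
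and the $O(NM)$ bound predates its use in caching. Hassin and
Tamir~\citep{ht} obtained such a bound for medians on a line.
Woeginger~\citep{woeginger} treated the one-sided version, motivated by web
proxies; see also~\citep{gz}. This route verifies a Monge inequality, completes
the triangular matrix of candidates to a totally monotone one, and applies the
SMAWK algorithm~\citep{smawk}, which alternates column elimination with
recursion on half of the rows. Gr{\o}nlund et al.~\citep{gronlund} survey the
method. Our proof has no matrix search and no recursion.

\paragraph{Dynamic lower envelopes.}
The closest proof is that of~\citep{sn}, where each candidate position is a
line and each depth is a query to the lower envelope of the lines inserted so
far. Fleischer, Golin and Zhang~\citep{fgz} had used envelopes to maintain
medians on a line online. Written out, this argument needs a three-line test
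for discarding lines at one end of the envelope, a second rule for passing or
discarding lines at the other end, and an invariant that survives both as they
alternate. We finish all updates before the first query, and a single property
of the minimizer justifies both steps. Remark~\ref{rem:hull} gives the exact
relation between the two algorithms.

\paragraph{Pooling adjacent violators.}
The averaging procedure is due to Ayer et al.~\citep{ayer}, and its linear
running time is well known~\citep{gw}. It computes the slopes of the greatest
convex minorant of the partial sums~\citep{bbbb}. Lemma~\ref{lem:pool} is thus
classical in content. It is a discrete form of the switch relation of isotonic
estimation~\citep{groeneboom}, and in geometric language it is Lucet's
linear-time Legendre transform~\citep{lucet}. Jordan, M\"uhlemann and
Ziegel~\citep{jmz} also analyze pooling one threshold at a time, as we do. Our
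contribution is the reduction of a checkpoint layer to this static problem,
which we have not seen elsewhere, and the short complete proof that results.

\paragraph{Faster algorithms for one budget.}
Chi and Lian~\citep{chilian} recently gave an $O(n\log n)$ algorithm for a
shortest path with a prescribed number of edges in a concave Monge graph. It
returns one optimal path rather than the whole table, and it uses SMAWK as a
subroutine. It improves the running time for a single budget but does not
simplify the theorem considered here.

\section{Problem Formulation}
\label{sec:formulation}

We use the model of~\citep{sn}. A request agrees with the cached prefix up to
depth $t\in\{1,\dots,N\}$ with probability $p_t\ge0$. If states are stored at
the positions in $\mathcal C\subseteq\{1,\dots,N\}$, the request replays
\[
r(t;\mathcal C)=t-\max\bigl(\{0\}\cup\{c\in\mathcal C:c\le t\}\bigr)
\]
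tokens. For $m\ge0$ and $0\le j\le N$, let
\[
\DP[m,j]=\min_{\mathcal C\subseteq\{1,\dots,j\},\ |\mathcal C|\le m}\
\sum_{t=1}^j p_t\,r(t;\mathcal C).
\]
In particular $\DP[m,0]=0$. Given a budget $1\le M\le N$, we want $\DP[M,N]$
and a set attaining it. An extra checkpoint never raises the cost, so such a
set can be padded to exactly $M$ elements. We call $\DP[m,\cdot]$
\emph{layer} $m$.

\paragraph{Prefix sums.}
Put $P_j=\sum_{t\le j}p_t$ and $T_j=\sum_{t\le j}t\,p_t$. For $s\le j$, serving
the depths $s,\dots,j$ from position $s$ costs
\[
w(s,j)=\sum_{t=s}^j p_t(t-s)=T_j-T_{s-1}-s(P_j-P_{s-1}).
\]
Arithmetic operations and comparisons have unit cost, so each $w(s,j)$ takes
constant time after $O(N)$ preprocessing.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Pooling a sequence}

Let $a_1,\dots,a_n$ be real numbers. A \emph{block} is a nonempty interval of
indices, and its \emph{mean} is the average of $a_i$ over it. To \emph{pool}
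the sequence, start with an empty list of blocks and do the following for
$i=1,\dots,n$:
\begin{quote}
Append the block $\{i\}$. While the last block has a predecessor whose mean is
at least its own, merge the two.
\end{quote}
The means are strictly increasing at the end of every round. We write
$\bar a_i$ for the mean of the final block containing $i$, so that
$\bar a_1\le\dots\le\bar a_n$.

\begin{lemma}[Pooling preserves the best prefix]
\label{lem:pool}
Pooling takes $O(n)$ time. For every real $x$, the least
$k\in\{0,\dots,n\}$ that minimizes $\sum_{i=1}^k(a_i-x)$ equals
$\#\{i:\bar a_i<x\}$.
\end{lemma}

\subsection{Optimal checkpoint placement}

The following is Theorem~2 of~\citep{sn}, together with an explicit formula
for the minimizer.

\begin{theorem}[Exact dynamic program by pooling]
\label{thm:dp}
For every overlap distribution the following hold.
\begin{enumerate}
\item We have $\DP[0,j]=T_j$ and, for $m,j\ge1$,
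\begin{equation}
\DP[m,j]=\min_{1\le s\le j}\bigl(\DP[m-1,s-1]+w(s,j)\bigr).
\label{eq:rec}
\end{equation}
\item Fix $m\ge1$ and pool the sequence
\begin{equation}
a_i=P_i+\DP[m-1,i]-\DP[m-1,i-1],\qquad 1\le i\le N-1.
\label{eq:a}
\end{equation}
Then the least minimizer in~\eqref{eq:rec} is
$s_j=1+\#\{i:\bar a_i<P_j\}$.
\item Each layer, with its minimizers, can be computed from the previous one
in $O(N)$ time. Layers $0,\dots,M$ and an optimal checkpoint set take $O(NM)$
time.
\end{enumerate}
\end{theorem}

The algorithm for a layer is to pool~\eqref{eq:a} and then scan the two sorted
lists $(\bar a_i)$ and $(P_j)$ together.

\paragraph{An example.}
Let $p=(0.1,\,0.4,\,0,\,0.5)$ and $m=1$. Then $a=(0.2,\,1.3,\,0.5)$ pools to
$\bar a=(0.2,\,0.9,\,0.9)$. Comparing with $P=(0.1,\,0.5,\,0.5,\,1)$ gives
$(s_1,\dots,s_4)=(1,2,2,4)$. For $j=4$ the four positions cost $1.9$, $1.1$,
$1.4$ and $0.9$, and pooling is what carries the checkpoint past the local
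minimum at $s=2$.

\begin{remark}[Relation to the convex hull trick]
\label{rem:hull}
Since $\sum_{i=1}^{s-1}P_i=sP_{s-1}-T_{s-1}$, the line that~\citep{sn} assigns
to position $s$ is
\[
\DP[m-1,s-1]-T_{s-1}+sP_{s-1}-sx=-x+\sum_{i=1}^{s-1}(a_i-x).
\]
By Lemma~\ref{lem:pool}, the final block means are the breakpoints of the lower
envelope of all $N$ lines. Our algorithm is therefore a static realization of
the monotone convex hull trick named in the original statement. The proof makes
no use of this picture.
\end{remark}

\subsection{The pooling step is not wasteful}

The convex hull trick supports insertions between queries, and SMAWK handles
arbitrary totally monotone matrices. Lemma~\ref{lem:pool} has no such spare
generality, as the next statement shows. It plays no part in the proof of
Theorem~\ref{thm:dp}.

\begin{proposition}[Converse reduction]
\label{prop:converse}
Given reals $a_1,\dots,a_n$ and $x_1\le\dots\le x_q$ with $q\ge1$, one can build
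in $O(n+q)$ time a distribution on $n+q$ depths with the following property.
For each $u=1,\dots,q$, the least minimizer in~\eqref{eq:rec} for $m=1$ and
$j=n+u$ is $k+1$, where $k\in\{0,\dots,n\}$ is the least minimizer of
$\sum_{i=1}^k(a_i-x_u)$.
\end{proposition}

Thus any linear-time method for the least minimizers of the first layer also
finds the prefixes of Lemma~\ref{lem:pool}, for a sorted list of thresholds, in
linear time.

\section{Conclusion}
\label{sec:conclusion}

The linear-time layers in sparse prefix caching come from two facts. The cost
of advancing the last checkpoint splits as $a_s-P_j$, and $a_s\ge P_s$. The
first makes all depths share one sequence. The second lets us process that
sequence once, with no regard to which positions each depth may use.

The gain is in the proof and the implementation; the asymptotic bound is that
of~\citep{woeginger,sn}. The argument depends on the additive splitting above,
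so it does not replace matrix searching for general Monge costs. It would be
interesting to know whether a similar averaging rule helps on branching prefix
trees.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Pooling}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Store each block as its sum and length, so that a comparison or a merge takes
constant time. There are $n$ rounds, and at most $n$ merges because each merge
removes a block. This gives the time bound.

Let $k$ be the least minimizer. Shortening the sum $\sum_{i=1}^k(a_i-x)$
strictly increases it, and lengthening it does not decrease it. In other words,
\begin{equation}
\begin{gathered}
\text{every block ending at $k$ has mean $<x$,}\\
\text{every block starting at $k+1$ has mean $\ge x$.}
\end{gathered}
\label{eq:cut}
\end{equation}
So pooling never merges a block ending at $k$ with one starting at $k+1$, and
$\{1,\dots,k\}$ is a union of final blocks. The final means increase, so
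by~\eqref{eq:cut} these are exactly the final blocks of mean less than $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dp}}

\begin{proof}
\emph{Part 1.} With no checkpoints, depth $t$ costs $t$, so $\DP[0,j]=T_j$. For
$m,j\ge1$ we may restrict to nonempty sets, since adding a checkpoint never
raises the cost. The admissible sets with largest element $s$ are the sets
$\mathcal C'\cup\{s\}$ with $\mathcal C'\subseteq\{1,\dots,s-1\}$ and
$|\mathcal C'|\le m-1$. The depths below $s$ are served by $\mathcal C'$ alone,
and the others cost $w(s,j)$. Minimizing over $\mathcal C'$ and then over $s$
gives~\eqref{eq:rec}.

\emph{Part 2.} Write $F_j(s)=\DP[m-1,s-1]+w(s,j)$. For $s<j$, moving the
checkpoint from $s$ to $s+1$ saves one token at each of the depths
$s+1,\dots,j$, so $w(s,j)-w(s+1,j)=P_j-P_s$. Hence
$F_j(s+1)-F_j(s)=a_s-P_j$, and
\begin{equation}
F_j(k+1)=F_j(1)+\sum_{i=1}^k(a_i-P_j),\qquad 0\le k\le j-1.
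\label{eq:tel}
\end{equation}
Deleting depth $i$, along with any checkpoint at $i$, does not affect smaller
depths. So $\DP[m-1,i-1]\le\DP[m-1,i]$, and therefore
\[
a_i\ge P_i\ge P_j\qquad\text{for } j\le i\le N-1.
\]
Extending the sum in~\eqref{eq:tel} beyond $k=j-1$ thus adds only nonnegative
terms, and its least minimizer over $0\le k\le j-1$ is also its least minimizer
over $0\le k\le N-1$. By Lemma~\ref{lem:pool}, this minimizer is
$\#\{i:\bar a_i<P_j\}$.

\emph{Part 3.} Forming and pooling~\eqref{eq:a} takes $O(N)$ time. Both
$(\bar a_i)$ and $(P_j)$ are nondecreasing, so one pointer moving forward
through $\bar a$ finds $s_1,\dots,s_N$ in $O(N)$ time. Each value
$\DP[m,j]=F_j(s_j)$ then takes constant time, and $M$ layers take $O(NM)$. To
recover an optimal set, start at $(m,j)=(M,N)$, output the stored minimizer
$s$, and continue from $(m-1,s-1)$ until either coordinate is zero.
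\end{proof}

\subsection{The converse reduction}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Scale all $a_i$ and $x_u$ into $[-1,1]$ by a common positive factor. Put
$N=n+q$, $K=2N$ and $A_k=a_1+\dots+a_k$, and define unnormalized weights
through their prefix sums:
\[
P_k=K-\frac{K-A_k}{k+1}\quad(0\le k\le n),\qquad
P_{n+u}=K+x_u\quad(1\le u\le q).
\]
Here $P_0=0$ and $P_N>0$. The weights are nonnegative, because
\[
P_k-P_{k-1}=\frac{K-A_{k-1}+ka_k}{k(k+1)}>0\quad(1\le k\le n),
\qquad P_n\le K-1\le P_{n+1},
\]
and the $x_u$ are sorted. Dividing by $P_N$ turns them into a distribution and
changes no minimizer.

For $m=1$ we have $F_j(s)=T_j-s(P_j-P_{s-1})$, so
$F_j(k+1)-F_j(1)=(k+1)P_k-kP_j$. Let $j=n+u$. For $0\le k\le n$ this difference
is $A_k-kx_u=\sum_{i=1}^k(a_i-x_u)$. For $n<k<j$ it is
$K+(k+1)x_{k-n}-kx_u\ge K-(2k+1)>0$, so such $k$ are worse than $k=0$.
\end{proof}

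\end{document}
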